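# On the Number of Aggregations in Generalized Surrogate Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-surrogate relaxation replaces the $m$ constraints of a nonconvex problem by $K$ aggregations. Experiments show that its bound improves with $K$ and deteriorates with $m$, but leave open how many aggregations are needed and which ones to take. We answer both questions for quadratic programs on the sphere in $\mathbb R^n$ with Gaussian data and $n^{1/3+\varepsilon}\le m=o(n)$. In this range the semidefinite relaxation closes a vanishing fraction of the gap. For equality constraints, the least $K$ with no duality gap has order $\min\{m,\,m^3/n\}$. Thus $o(m)$ aggregations give strong duality precisely when $m=o(\sqrt n)$. We also determine the gap closed by every smaller $K$ up to constant factors, with explicit multipliers. Inequality constraints admit no such compression: the best $K$ aggregations close a fraction $K/m+o(1)$.

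## 1 Introduction

This paper studies nonconvex quadratic programs
$$\mathrm{OPT}:=\min_{x\in\mathbb R^n,\ |x|=1}\{h(x)\mid g_i(x)=0\text{ for }i=1,\dots,m\},\tag{1}$$
where $h(x)=x^TH x$ and $g_i(x)=x^TA_ix$. We also study the variant with inequalities $g_i(x)\le0$.

After subtracting a multiple of the identity, the eigenvalues of $H$ are $0=\mu_1\le\dots\le\mu_n$. Dropping all $g_i$ then gives the bound $0$, so a dual bound divided by OPT is the fraction of the gap that it closes. The cone of multipliers is $\Lambda=\mathbb R^m$ for equations and $\Lambda=\mathbb R^m_+$ for inequalities.

**Definition 1 ($K$-surrogate relaxation).** For a closed convex cone $\Gamma\subseteq\Lambda$, let
$$S(\Gamma):=\min_{|x|=1}\{h(x)\mid \lambda^Tg(x)\le0\text{ for all }\lambda\in\Gamma\}.$$
This is a *$K$-surrogate relaxation* if $\Gamma$ is generated by $K$ vectors.

**Definition 2 ($K$-surrogate dual).** Let $D_K$ be the supremum of $S(\Gamma)$ over all $K$-surrogate relaxations. Let $K^*$ be the least $K$ with $D_K=\mathrm{OPT}$.

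A $k$-dimensional subspace is a cone with $k+1$ generators, so $K^*\le m+1$. At the other end, two quadratic forms map the sphere onto a convex set when $n\ge3$ [7]. Hence $D_1$ equals the Lagrangian bound, which is the value of Shor's semidefinite relaxation. We want to know what happens between these two ends.

Throughout, the constraints are Gaussian: $A_i=(G_i+G_i^T)/2$, where all entries of all $G_i$ are independent standard normal variables. The objective is either fixed or *random*. A random objective is $\sqrt{2/n}\,A_0$, shifted as above, for one more such matrix $A_0$.

**Contribution.** Let the objective be random, let $n^{1/3+\varepsilon}\le m=o(n)$, and put
$$N:=m^3/n.$$
The following statements hold with high probability, that is, with probability tending to one.

Our main result, Theorem 4, is that for equations
$$K^*\asymp\min\{m,N\}.$$
For example, if $m=n^{2/5}$, then $O(\sqrt m)$ aggregations reproduce the optimal value and the optimal solutions exactly, although $D_1/\mathrm{OPT}\to0$. All but one of the aggregated equations are given by a formula.

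Second, Theorem 2 describes the whole hierarchy:
$$\frac{D_K}{\mathrm{OPT}}\asymp\min\Big\{1,\ N^{-1/5}+\Big(\frac KN\Big)^{1/4}+\frac Km\Big\}.$$

Third, this compression relies on multipliers of both signs. For inequalities, Theorem 3 gives $D_K/\mathrm{OPT}=K/m+o(1)$.

Finally, Theorem 1 identifies the mechanism for general objectives. If $r$ eigenvalues of $H$ lie at or below the scale of OPT, the relevant number of aggregations is $\min\{m,r^2\}$. A random objective has $r\asymp\sqrt N$.

**Structure.** Section 2 reviews earlier work. Section 3 reduces all surrogate relaxations simultaneously to problems on the low eigenspace of $H$. Section 4 computes their strength, Section 5 proves strong duality, and Section 6 concludes.

## 2 Background

Surrogate constraints are due to Glover [12]. Greenberg and Pierskalla [15] and Glover [13] proposed using several at once, and Karwan and Rardin [16] explained why the resulting dual is hard to search.

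Müller, Muñoz, Gasse, Gleixner, Lodi and Serrano [19] gave a convergent algorithm and tested it on MINLPLib. For $K=1,2,3$ it closed on average $18.4\%$, $21.4\%$ and $23.4\%$ of the gap. With at least 50 nonlinear constraints, it closed at most $8.5\%$ on average. Their general result on strength is that the bound is monotone in $K$ and becomes exact once every constraint can be kept. In their format, the sphere and the epigraph of $h$ count as three further nonlinear inequalities, so their dual lies between our $D_{K-3}$ and $D_K$.

For linear integer programs, Dokka, Letchford and Mansoor [10] measured the strength of one aggregation experimentally, and Bodur et al. [6] proved worst-case bounds for aggregation cuts. Kothari, Luedtke and Marshall [17] studied the generalized dual over a convexified set, where it has no gap. Vu, Poirion and Liberti [22] compressed linear programs by random aggregations.

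For quadratic problems, a small $K$ is attractive because a fixed number of constraints can be handled in polynomial time [2, 3]. Aggregations also describe convex hulls [4, 5, 9], but those results concern at most three quadratics or assume additional structure such as hidden convexity. Burer and Ye [8] and Wang and Kılınç-Karzan [23] studied random problems with so few constraints that the semidefinite relaxation is exact or asymptotically exact. We know of no earlier result that determines $D_K$ at intermediate $K$, or the order of $K^*$, for random nonconvex problems with a semidefinite gap.

We borrow three ideas. Eliminating the large eigenvalues of $H$ is a Lyapunov–Schmidt reduction. Our way of splitting the spectrum follows the analysis of minimum-norm interpolation by Bartlett et al. [1]. Proving infeasibility through Gaussian width is Gordon's method [14].

## 3 Surrogate relaxations under Gaussian constraints

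The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Let $V_r$ be the span of the first $r$ eigenvectors of $H$, and let $I_r$ be the orthogonal projection onto it.

We write $\Pi_\Gamma$ for the Euclidean projection onto $\Gamma$. Since
$$|\Pi_\Gamma u|=\max\{\lambda^Tu\mid\lambda\in\Gamma,\ |\lambda|\le1\},$$
a unit vector $x$ is feasible for $S(\Gamma)$ if and only if $\Pi_\Gamma g(x)=0$.

The map $\mathcal A(X):=(\langle A_i,X\rangle)_{i\le m}$ is a standard Gaussian linear map on the symmetric matrices with the Frobenius inner product. Its restrictions to orthogonal subspaces are independent, and $g(x)=\mathcal A(xx^T)$.

### 3.1 Gaussian estimates

Let $\xi$ be a standard Gaussian vector and $G$ a standard Gaussian matrix. For a compact set $T$, put $w(T):=\mathbb E\max_{x\in T}\xi^Tx$ and $\operatorname{rad}T:=\max_{x\in T}|x|$. We use three standard facts [14, 18, 21].

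**(G1)** An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. It is within $L\sqrt{2q}$ of its mean with probability at least $1-2e^{-q}$.

**(G2)** We have $\mathbb E\max_{x\in T,\lambda\in U}\lambda^TGx\le C(w(T)\operatorname{rad}U+w(U)\operatorname{rad}T)$. If $T$ and $U$ consist of unit vectors, then
$$w(U)-w(T)\le\mathbb E\min_{x\in T}\max_{\lambda\in U}\lambda^TGx\le\mathbb E\max_{x\in T}\max_{\lambda\in U}\lambda^TGx\le w(U)+w(T).$$

**(G3)** For $M\succeq0$, we have $|\xi^TM\xi-\operatorname{tr}M|\le2\|M\|_F\sqrt q+2\|M\|q$ with probability at least $1-2e^{-q}$.

Put $m_\Lambda=m$ for equations and $m_\Lambda=m/2$ for inequalities.

**Lemma 1.** *Let $T$ be a fixed compact set of unit vectors and let $q\ge1$. With probability at least $1-4e^{-q}$,*
$$\big||\Pi_\Lambda g(x)|-\sqrt{m_\Lambda}\big|\le C(w(T)+\sqrt q)\quad\text{for all }x\in T.$$

*Proof.* The set $\{xx^T\mid x\in T\}$ consists of unit vectors. Its width is $\mathbb E\max_Tx^TGx$, which is at most $2w(T)$ by (G2). The set $U$ of unit vectors in $\Lambda$ has width $\sqrt{m_\Lambda}+O(1)$. Apply (G2) and (G1) to $\mathcal A$ and these two sets. ∎

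A unit vector with $h(x)\le t$ satisfies $\sum_jx_j^2(t+\mu_j)/t\le2$ in the eigenbasis. The Cauchy–Schwarz inequality therefore gives
$$w\big(\{x\in V_k\mid |x|=1,\ h(x)\le t\}\big)^2\le2\sum_{j\le k}\frac t{t+\mu_j}.\tag{2}$$

### 3.2 Reduction to the low eigenspace

Fix $R<n$ with $\mu:=\mu_{R+1}>0$. Put $V:=V_R$, $Y:=V^\perp$, $P:=(H|_Y)^{-1/2}$, and
$$\sigma^2:=\sum_{j>R}\frac1{\mu_j},\qquad \tau:=\frac m{2\sigma^2},\qquad \eta^2:=\max\Big\{\frac Rm,\frac\tau\mu\Big\}.$$
We call $R$ *admissible* if $\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. Let $B_\lambda:V\to Y$ and $M_\lambda:Y\to Y$ be the corresponding blocks of $\sum_i\lambda_iA_i$.

**Lemma 2.** *Let $R$ be admissible. With probability at least $1-Ce^{-R}$, the following hold for both choices of $\Lambda$, all unit $v\in V$ and all $\lambda\in\mathbb R^m$:*
$$|\Pi_\Lambda g(v)|=(1\pm C\eta)\sqrt{m_\Lambda},\tag{3}$$
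$$|PB_\lambda v|=(1\pm C\eta)\,\sigma|\lambda|/\sqrt2,\tag{4}$$
$$\|PM_\lambda P\|\le C\eta\,\sigma|\lambda|/\sqrt\tau.\tag{5}$$

*Proof.* Estimate (3) is Lemma 1 for the unit sphere of $V$, with $q=R$.

Take $1/4$-nets of the unit spheres of $V$ and $\mathbb R^m$, with at most $9^{R+m}$ pairs of points. For a fixed pair, $PB_\lambda v$ is distributed as $P\xi/\sqrt2$. By (G1), its norm is within $C\sqrt{m/\mu}\le C\eta\sigma$ of $\sigma/\sqrt2$, except with probability $e^{-6m}$. The function $|PB_\lambda v|^2-\sigma^2|\lambda|^2|v|^2/2$ is a quadratic form in each argument. Its largest absolute value on the spheres is thus at most four times that on the nets. This proves (4).

For fixed unit $\lambda$, the norm $\|PM_\lambda P\|$ has mean at most $C\sigma/\sqrt\mu$ by (G2), and it is $1/\mu$-Lipschitz in the Gaussian entries. The same net bounds it uniformly by $C(\sigma/\sqrt\mu+\sqrt m/\mu)\le C\eta\sigma/\sqrt\tau$. ∎

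The next statement is deterministic. In particular, $\Gamma$ may depend on the data.

**Proposition 1.** *If $R$ is admissible and (3)–(5) hold, then every closed convex cone $\Gamma\subseteq\mathbb R^m$ satisfies*
$$S(\Gamma)=(1\pm C\eta)\min_{v\in V,\ |v|=1}\Big\{h(v)+\frac\tau m|\Pi_\Gamma g(v)|^2\Big\}.$$

*Proof.* The minimum is at most $2\tau$, by (3) applied to a first eigenvector. For $v\in V$ and $z\in Y$,
$$g(v+Pz)=g(v)+J_vz+g(Pz),\qquad h(v+Pz)=h(v)+|z|^2,$$
where $J_v^T\lambda=2PB_\lambda v$. By (4), all $m$ singular values of $J_v$ are $(1\pm C\eta)\sqrt2\sigma|v|$. By (5), we have $|g(Pz)|\le C\eta\sigma|z|$ whenever $|z|\le2\sqrt\tau$.

For the upper bound, let $v$ attain the minimum and put $p=\Pi_\Gamma g(v)$. Let $J_v^+$ be the pseudoinverse. For a suitable constant $C'$, the map $z\mapsto-J_v^+(p+g(Pz))$ sends the ball of radius
$$(1+C'\eta)|p|/(\sqrt2\sigma)\le2\sqrt\tau$$
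into itself. By Brouwer's theorem it has a fixed point $z$. Then $g(v+Pz)=g(v)-p$ lies in the polar cone of $\Gamma$. Since $|v+Pz|\ge1$, normalizing this vector gives a feasible point of the claimed value.

For the lower bound, let $x=v+Pz$ be optimal for $S(\Gamma)$. Then $|z|^2\le h(x)\le3\tau$, so $|v|^2\ge1-3\eta^2$. As $\Pi_\Gamma$ is nonexpansive and $\Pi_\Gamma g(x)=0$,
$$|\Pi_\Gamma g(v)|\le|J_vz|+|g(Pz)|\le(1+C\eta)\sqrt2\sigma|z|.$$
Hence $h(v)+(\tau/m)|\Pi_\Gamma g(v)|^2\le(1+C\eta)h(x)$. Normalizing $v$ changes the left side by a factor $1+O(\eta^2)$. ∎

Taking $\Gamma=\Lambda$ and using (3), we obtain
$$\mathrm{OPT}=(1\pm C\eta)\,\tau\, m_\Lambda/m.\tag{6}$$

## 4 Strength of the $K$-surrogate dual

### 4.1 General objectives

Let $v_1,\dots,v_R$ be the first eigenvectors of $H$, and define
$$\Gamma_0:=\operatorname{span}\big\{(v_a^TA_iv_b)_{i\le m}\ \big|\ 1\le a\le b\le R\big\}.\tag{7}$$
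This subspace contains $g(v)$ for every $v\in V$. Its dimension is at most $R(R+1)/2$.

**Theorem 1.** *Consider equations, any fixed objective, and any admissible $R$. With probability at least $1-Ce^{-R}$:*

**(a)** $S(\Gamma_0)\ge(1-C\eta)\,\mathrm{OPT}$.

**(b)** *For all $K$ and all $r\le R$,*
$$D_K\le(1+C\eta)\Big(\mu_r+\Big[\frac Cr+\frac Km\Big(1+\frac{C\sqrt m}r\Big)^2\Big]\mathrm{OPT}\Big).$$

*Proof.* (a) The minimum in Proposition 1 is the same for $\Gamma_0$ and for $\mathbb R^m$.

(b) Let $\mathcal A_r$ be the restriction of $\mathcal A$ to matrices supported on $V_r$. By (G1) and (G2), with probability at least $1-Ce^{-m}$, all $r\le R$ satisfy
$$\|\mathcal A_r\|\le\sqrt{r(r+1)/2}+C\sqrt m,\qquad|\mathcal A(I_r)|^2\le Crm.\tag{8}$$
Let $\Gamma$ have $K$ generators, and let $\Gamma'$ be its linear span. Draw $v$ uniformly from the unit sphere of $V_r$. Then $\mathbb E\,vv^T=I_r/r$. Also, $\mathbb E(v^TXv)^2=2\|X\|_F^2/(r(r+2))$ for every traceless symmetric $X$ on $V_r$. Summing over an orthonormal basis of $\Gamma'$ gives
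$$\mathbb E|\Pi_{\Gamma'}g(v)|^2\le\frac{|\mathcal A(I_r)|^2}{r^2}+\frac{2K\|\mathcal A_r\|^2}{r(r+2)}\le\frac{Cm}r+K\Big(1+\frac{C\sqrt m}r\Big)^2.$$
Some $v$ does no worse than this average. It has $h(v)\le\mu_r$ and $|\Pi_\Gamma g(v)|\le|\Pi_{\Gamma'}g(v)|$. Now apply Proposition 1 and (6). ∎

Thus about $R^2/2$ aggregations nearly close the gap if the eigenvalues beyond the $R$-th lie far above OPT. Conversely, if a large number $r$ of eigenvalues lie far below OPT, then $o(\min\{m,r^2\})$ aggregations close almost none of it.

### 4.2 Random objectives

From now on the objective is random, $\varepsilon>0$ is fixed, and $n^{1/3+\varepsilon}\le m=o(n)$. Put $\delta:=\min\{\varepsilon/2,1/100\}$. With high probability,
$$\mu_j\asymp(j/n)^{2/3}\ \text{ for all }j\ge n^\delta,\qquad\mu_2\ge n^{-0.68}.\tag{9}$$
The first part holds because every eigenvalue of $\sqrt{2/n}\,A_0$ is within $n^{-2/3+o(1)}$ of the corresponding quantile of the semicircle law [11]. The second holds because $n^{2/3}\mu_2$ converges in distribution to an almost surely positive limit [20].

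We condition on $H$ and use nothing about it except (9). The results below therefore hold for every objective with such a spectrum.

Let $T_t:=\{x\mid |x|=1,\ h(x)\le t\}$. For $n^\delta\le r\le n/2$, estimates (9) and (2) give
$$\sum_{j>r}\frac1{\mu_j}\asymp n,\qquad\mu_r\asymp\frac mn\Big(\frac r{\sqrt N}\Big)^{2/3},\qquad w(T_t)^2\le C(n^\delta+nt).\tag{10}$$
For the rest of this section, choose $R$ with $\sqrt N\ll R\ll m$, which is possible because $m=o(n)$. Then $\eta\to0$ and $\mathrm{OPT}\asymp\tau\asymp m/n$.

The next lemma provides multipliers when $K$ is too small to use all of $\Gamma_0$. In it, $c_0>0$ is a small absolute constant.

**Lemma 3.** *Let $N^{-1/5}\le\theta\le1$ and $\theta^{3/2}\sqrt N/4\le r\le n/2$. Let $E$ be a fixed space of symmetric matrices supported on $V_r$ such that*
$$\dim E\le c_0\theta m,\qquad\|\Pi_E(vv^T)\|_F^2\ge\theta|v|^4/2\quad\text{for all }v\in V_r.$$
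*Then $S(\mathcal A(E))\ge c\,\theta m/n$ with probability at least $1-Ce^{-n^\delta}$.*

*Proof.* Put $\Gamma=\mathcal A(E)$ and $t=c\theta m/n$. For small $c$, (10) gives $t\le\mu_{r+1}/2$. So the component $v\in V_r$ of any $x\in T_t$ has $|v|^2\ge1/2$.

Write $xx^T=X_1+X_2$ with $X_1\in E$ and $X_2\perp E$. Then $\|X_1\|_F^2\ge\theta/8$ and
$$\Pi_\Gamma g(x)=\mathcal A(X_1)+\Pi_\Gamma\mathcal A(X_2).$$
By (G1) and (G2), the least singular value of $\mathcal A|_E$ is at least $\sqrt m/2$. The first term therefore has norm at least $\sqrt{\theta m}/6$.

Given $\mathcal A|_E$, the map $\Pi_\Gamma\mathcal A|_{E^\perp}$ is a standard Gaussian map into $\Gamma$. Orthogonal projections do not increase width. By (G1) and (G2), the norm of the second term is thus bounded on all of $T_t$ by
$$C\big(\sqrt{\dim E}+w(T_t)+n^{\delta/2}\big)\le C\big(\sqrt{c_0}+\sqrt c+o(1)\big)\sqrt{\theta m}.$$
Here we used $\theta m\ge n^{1/3}$. For small $c_0$ and $c$ the first term is larger, so no point of $T_t$ is feasible. ∎

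**Theorem 2.** *For equations, with high probability, all $1\le K\le m$ satisfy*
$$\frac{D_K}{\mathrm{OPT}}\asymp\min\Big\{1,\ N^{-1/5}+\Big(\frac KN\Big)^{1/4}+\frac Km\Big\}.$$
*If $m/\sqrt n\to\infty$, then $D_K/\mathrm{OPT}=K/m+o(1)$ uniformly in $K$.*

*Proof.* For the upper bound, let $\theta=\max\{N^{-1/5},(K/N)^{1/4}\}$. We may assume $\theta\le1$. The choice $r=\lceil\theta^{3/2}\sqrt N\rceil$ gives
$$\mu_r\le C\theta\,\mathrm{OPT},\qquad 1/r\le\theta,\qquad K/r^2\le\theta.$$
Theorem 1(b) then yields $D_K\le C(\theta+K/m)\mathrm{OPT}$.

For the lower bound we give one construction for each term. Their failure probabilities allow a union bound over $K$.

*The term $N^{-1/5}$.* Apply Lemma 3 with $\theta=N^{-1/5}$, $r=\lceil1/\theta\rceil$ and $E=\operatorname{span}\{I_r\}$. In its proof, $\mathcal A(X_1)$ is a positive multiple of $\lambda=\mathcal A(I_r)$. Hence the single inequality $\lambda^Tg(x)\le0$ already excludes $T_t$.

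*The term $K/m$.* We may assume $K/m\ge N^{-1/5}$, so that $K\ge n^{1/3}$. Keep the first $K-1$ equations. Lemma 1, applied to these equations, and (10) show that they have no solution in $T_t$ for $t=cK/n$.

*The term $\theta=(K/N)^{1/4}$.* By monotonicity we may assume $K\le N$. If $\theta K<4$ or $K>c_0\theta m$, the previous two bounds suffice. Otherwise put
$$b=\lceil1/\theta\rceil,\qquad s=\lfloor\sqrt{\theta K}/2\rfloor,\qquad r=bs\ge\theta^{3/2}\sqrt N/4.$$
Let $E$ consist of the block-diagonal symmetric matrices on $V_r$ with $b$ blocks of size $s$. Then $\dim E\le bs^2\le K/2$, so $\mathcal A(E)$ needs at most $K$ generators. If $v_{(1)},\dots,v_{(b)}$ are the blocks of $v$, then
$$\|\Pi_E(vv^T)\|_F^2=\sum_j|v_{(j)}|^4\ge|v|^4/b.$$
Lemma 3 applies.

Finally, let $m/\sqrt n\to\infty$. Theorem 1(b) with $\sqrt m\ll r\ll\sqrt N$ gives $D_K/\mathrm{OPT}\le K/m+o(1)$. For the converse, keep $K-1$ equations. Lemma 1 gives $|\Pi_\Gamma g(v)|\ge\sqrt{K-1}-C\sqrt R$ on the unit sphere of $V$, and Proposition 1 completes the proof. ∎

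**Remark 1.** The conclusion of [19] suggests allowing only convex aggregations. In the format of that paper, any number of them is dominated by Shor's relaxation. They therefore close only a fraction $O(N^{-1/5})$ of the gap in (1).

### 4.3 Inequalities

**Theorem 3.** *For inequalities, with high probability, $D_K/\mathrm{OPT}=K/m+o(1)$ uniformly in $1\le K\le m$. In particular, $K^*=(1-o(1))m$.*

*Proof.* Keeping $K$ constraints gives the lower bound, by Lemma 1, Proposition 1 and (6).

For the upper bound, put $r=\lceil N^{1/4}\rceil$, so that $\mu_r=o(\tau)$. Let $\hat A_i$ be the traceless part of the block of $A_i$ on $V_r$. By (G1) and (G2), with high probability (8) holds and, for all $i\ne j$,
$$\|\hat A_i\|_F^2\le(1+o(1))r^2/2,\qquad\|\hat A_i\|\le C\sqrt r,\qquad|\langle\hat A_i,\hat A_j\rangle|\le Cr\sqrt{\log n}.$$
Fix such data, and let $\Gamma$ be generated by unit vectors $\lambda^1,\dots,\lambda^K\ge0$.

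Draw $\zeta=\xi/\sqrt r$ in $V_r$ and put $u_i=\zeta^T\hat A_i\zeta$. For any $\lambda$, the variable $\lambda^Tu$ is distributed as $\sum_ja_j(\xi_j^2-1)$, where the $a_j$ are the eigenvalues of $\sum_i\lambda_i\hat A_i/r$. The estimates above give
$$\operatorname{Var}(\lambda^Tu)\le(1+o(1))|\lambda|^2+\frac{C\sqrt{\log n}}r\|\lambda\|_1^2,\qquad\max_j|a_j|\le\frac{C\|\lambda\|_1}{\sqrt r}.$$

Call $k$ *sparse* if $\|\lambda^k\|_1\le r^{1/4}$. For sparse $k$, the variance is at most $1+o(1)$ and all $a_j$ are $o(1)$. The central limit theorem and bounded fourth moments then give, uniformly,
$$\mathbb E(\lambda^{kT}u)_+^2\le\tfrac12+o(1).$$
For the other $k$, the standard deviation is at most $Cr^{-1/4}\|\lambda^k\|_1$. Apply (G3) separately to the positive and negative $a_j$. With probability $1-o(1)$, all these $k$ satisfy $|\lambda^{kT}u|\le Cr^{-1/4}(\log n)\|\lambda^k\|_1$, and also $|\zeta|=1+o(1)$. By averaging, some $\zeta$ in this event has
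$$\sum_{k\text{ sparse}}(\lambda^{kT}u)_+^2\le K/2+o(m).$$

Now let $\lambda=\sum_k\alpha_k\lambda^k$ be a unit vector with $\alpha\ge0$. Because the generators are nonnegative,
$$\sum_k\alpha_k^2\le1,\qquad\sum_k\alpha_k\|\lambda^k\|_1=\|\lambda\|_1\le\sqrt m.$$
Using the first bound for sparse $k$ and the second for the others, we get $\lambda^Tu\le\sqrt{K/2}+o(\sqrt m)$.

By (8), the vector $g(\zeta)-u=|\zeta|^2\mathcal A(I_r)/r$ has norm $o(\sqrt m)$. Hence $v=\zeta/|\zeta|$ satisfies $|\Pi_\Gamma g(v)|^2\le K/2+o(m)$ and $h(v)=o(\tau)$. Proposition 1 and (6) finish the proof. ∎

## 5 Strong duality with few aggregations

We return to equations and remove the error in Theorem 1(a) entirely. A single Lagrange multiplier cannot certify optimality. A surrogate relaxation, however, lets us use a different multiplier from $\Gamma$ at every point. We show that suitable multipliers lie in $\Gamma_0$ enlarged by one vector.

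In Sections 5.1 and 5.2, assume $m\le\sqrt n$. Take $R=\lceil C_0\sqrt N\rceil$, where the constant $C_0$ is large enough to make $R$ admissible. We work on the event of Lemma 2. Then
$$R\le Cn^{1/4},\qquad \mathrm{OPT}\le2\tau\le Cn^{-1/2},\qquad\mu\sigma^2\ge m,\qquad\sum_{j>R}\mu_j^{-2}\le\frac{CR}{\mu^2}.\tag{11}$$
Put $\ell:=\sqrt m/\sigma^2$, so that $\ell^2\sigma^2=\ell\sqrt m=2\tau$.

### 5.1 Multipliers that depend on the point

For unit $v\in V$ and $|\lambda|\le2\ell$, define
$$L(v,\lambda):=\min_{x\in v+Y}\big\{h(x)-\mathrm{OPT}\,|x|^2+\lambda^Tg(x)\big\}.$$
Let $Q_\lambda:=H|_Y-\mathrm{OPT}\cdot I+M_\lambda$. By (5), $\|PQ_\lambda P-I\|\le C\eta$. The minimum is therefore attained only at $v+y(v,\lambda)$, where $y(v,\lambda)=-Q_\lambda^{-1}B_\lambda v$. We have $h(y(v,\lambda))\le C\tau$ by (4), and
$$L(v,\lambda)=h(v)-\mathrm{OPT}+\lambda^Tg(v)-(PB_\lambda v)^T(PQ_\lambda P)^{-1}(PB_\lambda v).\tag{12}$$

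The gradient of $L$ in $\lambda$ is $g(v+y)$, with $y=y(v,\lambda)$. By (4) and (5), its second derivative in a direction $\nu$ is
$$-2(B_\nu v+M_\nu y)^TQ_\lambda^{-1}(B_\nu v+M_\nu y)=-(1\pm C\eta)\sigma^2|\nu|^2.\tag{13}$$
At $\lambda=0$ the gradient has norm $(1\pm C\eta)\sigma^2\ell$. Hence $L(v,\cdot)$ has a unique maximizer $\lambda(v)$, which lies inside the ball. It depends smoothly on $v$ by the implicit function theorem.

Put $F(v):=L(v,\lambda(v))$. The gradient vanishes at $\lambda(v)$, so $v+y(v,\lambda(v))$ satisfies all $m$ equations. This gives $F(v)\ge0$.

An optimal solution of (1) does not lie in $Y$, because $\mathrm{OPT}<\mu$. Scale it so that its component $v^*$ in $V$ is a unit vector. It shows that $L(v^*,\lambda)\le0$ for every $\lambda$. Therefore
$$F(v)\ge0=F(v^*)\quad\text{for all unit }v\in V.\tag{14}$$

### 5.2 A second-order estimate

The error $\eta$ is now a constant, which is too large for our purpose. Much better estimates hold at the explicit multiplier $\lambda_0(v):=g(v)/\sigma^2\in\Gamma_0$, because it is independent of all blocks that involve $Y$.

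Put $q:=C_1R\log n$ for a large constant $C_1$, and $\gamma^2:=q/m$. Then $\gamma\to0$ and $\gamma^2\tau\le Cn^{-3/4}\log n$.

**Lemma 4.** *With high probability, every unit $v\in V$ satisfies $|\lambda(v)-\lambda_0(v)|\le C\gamma\ell$. Moreover, whenever $|\lambda-\lambda_0(v)|=O(\gamma\ell)$,*
$$L(v,\lambda)=h(v)-\mathrm{OPT}+\frac{|g(v)|^2}{2\sigma^2}+O(\gamma^2\tau).\tag{15}$$

*Proof.* Write $\lambda_0=\lambda_0(v)$ and $y_0=-P^2B_{\lambda_0}v$. We first establish
$$|y_0|\le C\gamma,\qquad h(y_0)=\frac{|g(v)|^2}{2\sigma^2}+O(\gamma^2\tau),\tag{16}$$
$$|PM_{\lambda_0}y_0|\le C\gamma\sqrt\tau,\qquad|y_0^TM_{\lambda_0}y_0|\le C\gamma^2\tau,\qquad|g(v+y_0)|\le C\gamma\sqrt m.\tag{17}$$

Fix $v$ and condition on the $V\times V$ blocks, assuming only (3). Rotate $\mathbb R^m$ so that $g(v)=(|g(v)|,0,\dots,0)$. This preserves the distribution of the other blocks. Put $s=|\lambda_0|\le2\ell$. Then $B_{\lambda_0}v=s\xi/\sqrt2$ for a standard Gaussian vector $\xi$ in $Y$. Each estimate below fails with probability $O(e^{-q})$.

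By (G3) and (11),
$$\big||P\xi|^2-\sigma^2\big|\le Cq/\mu\le C\gamma^2\sigma^2,\qquad|P^2\xi|^2\le Cq/\mu^2.$$
Since $h(y_0)=s^2|P\xi|^2/2$ and $|y_0|^2=s^2|P^2\xi|^2/2$, this proves (16).

The $Y\times Y$ block $M_1$ of the first constraint is independent of $y_0$. Given $y_0$, the vector $M_1y_0$ is a centered Gaussian with covariance at most $|y_0|^2I$. By (G1),
$$|PM_1y_0|\le C\gamma\sigma,\qquad|y_0^TM_1y_0|\le C\gamma^2\sqrt q.$$
Multiplying by $s$ gives the first two parts of (17). For the third,
$$g_1(v+y_0)=|g(v)|-s|P\xi|^2+y_0^TM_1y_0=O(\gamma^2\sqrt m).$$
Given $y_0$, the remaining $g_i(v+y_0)$ are independent centered normal variables of variance $2|y_0|^2+|y_0|^4$. This proves (17) for fixed $v$.

With high probability all $\|A_i\|\le n$. Every quantity in (16) and (17) is then $n^C$-Lipschitz in $v$. A union bound over a sufficiently fine net, of size $\exp(O(R\log n))$, extends the estimates to all unit $v$.

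The rest is deterministic. By (16) and (17), the function minimized in $L(v,\lambda_0)$ takes the value on the right of (15) at $v+y_0$. Also,
$$y(v,\lambda_0)-y_0=-Q_{\lambda_0}^{-1}(M_{\lambda_0}-\mathrm{OPT}\cdot I)y_0,$$
so $h(y(v,\lambda_0)-y_0)\le C\gamma^2\tau$. Passing to the true minimizer thus changes the value by $O(\gamma^2\tau)$, which proves (15) at $\lambda_0$.

By (4) and (5), the same step changes $g$ by $O(\sigma\gamma\sqrt\tau)$. Hence $|\nabla_\lambda L(v,\lambda_0)|\le C\gamma\sqrt m$. Both claims now follow from (13). ∎

### 5.3 Exactness

**Theorem 4.** *Consider (1) with a random objective and $n^{1/3+\varepsilon}\le m=o(n)$. With high probability,*
$$K^*\asymp\min\{m,\ m^3/n\}.$$
*If $m\le\sqrt n$, the subspace $\Gamma=\Gamma_0+\mathbb R\lambda(v^*)$ has dimension $O(m^3/n)$, and $S(\Gamma)$ has the same optimal value and optimal solutions as (1).*

*Proof.* The lower bound on $K^*$ follows from Theorem 2, since $N\to\infty$. For $m>\sqrt n$, the upper bound is $K^*\le m+1$. So let $m\le\sqrt n$. Then $\dim\Gamma\le R(R+1)/2+1\le CN$.

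For unit $v\in V$, define
$$\tilde\lambda(v):=\lambda_0(v)+\lambda(v^*)-\lambda_0(v^*)\in\Gamma,\qquad\Psi(v):=L(v,\tilde\lambda(v)).$$
The function $\Psi$ is even. It agrees with $F$ to first order at $v^*$, because $\nabla_\lambda L(v^*,\lambda(v^*))=0$. By (14), both $\Psi$ and its derivative along the sphere vanish at $v^*$.

We claim that $\Psi(v)>0$ for all $v\ne\pm v^*$. By Lemma 4,
$$\Psi(v)=\tau-\mathrm{OPT}+h(v)+Z(v)+\Delta(v),\qquad Z(v):=\frac{|g(v)|^2-m}{2\sigma^2},\tag{18}$$
where $|\Delta|\le Cn^{-3/4}\log n$. The same expansion holds for $F$, with another remainder of that size.

*Step 1: the term $Z$.* By (9) and (11), $\sum_{j\le R}t/(t+\mu_j)\le n^\delta+Cn^{3/4}t$. Apply Lemma 1 and (2) in $V$, with failure probability $4e^{-n^\delta}$, for each dyadic $t$ between $1/n$ and $2\mu_n$. This gives
$$\big||g(v)|-\sqrt m\big|\le C\big(n^{\delta/2}+n^{3/8}\sqrt{h(v)}\big)$$
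for all unit $v\in V$. Since $\sqrt m/\sigma^2\le Cn^{-3/4}$, the arithmetic–geometric mean inequality yields
$$|Z(v)|\le C\big(n^{-0.7}+n^{-0.05}h(v)\big).\tag{19}$$

*Step 2: the position of $v^*$.* We have $F(v^*)\le F(v_1)$ and $h(v_1)=0$. The expansion of $F$ and (19) imply $h(v^*)\le Cn^{-0.7}$.

Let $u\in V$ be a unit vector orthogonal to $v^*$. Then $h(u)+h(v^*)\ge\mu_2\ge n^{-0.68}$. Hence $h(v^*)$ and $n^{-0.7}$ are both $o(h(u))$, uniformly in $u$.

*Step 3: derivatives on a great circle.* Put $v(\varphi)=v^*\cos\varphi+u\sin\varphi$, and regard $h,Z,\Delta,\Psi$ as functions of $\varphi$.

On this circle $h\le h(u)+h(v^*)$, so (19) gives $\sup|Z|=o(h(u))$. As $Z$ is a trigonometric polynomial of degree at most four, the same bound holds for $Z'$ and $Z''$.

To treat $\Delta$, note that $g(v)$, $\tilde\lambda$, $PB_{\tilde\lambda}v$ and $PQ_{\tilde\lambda}P$ are trigonometric polynomials of degree at most three. Their norms are $O(\sqrt m)$, $O(\ell)$, $O(\sqrt\tau)$ and $O(1)$, respectively. Their derivatives of any fixed order obey the same bounds, and $\|(PQ_{\tilde\lambda}P)^{-1}\|\le2$. Differentiating (12) and (18) therefore gives
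$$\sup|\Delta^{(12)}|\le C\tau\le Cn^{-1/2}.$$
The Landau–Kolmogorov inequality on the real line states that
$$\sup|\Delta^{(j)}|\le C(\sup|\Delta|)^{1-j/12}(\sup|\Delta^{(12)}|)^{j/12}.$$
For $j=1,2$, the right side is at most $Cn^{-17/24}\log n=o(h(u))$.

*Step 4: positivity.* Put $W=Z+\Delta$. Since $h$ is a quadratic form,
$$h(v(\varphi))=h(v^*)+(h(u)-h(v^*))\sin^2\varphi+h'(0)\sin\varphi\cos\varphi.$$
From $\Psi(0)=\Psi'(0)=0$ we get $h'(0)=-W'(0)$ and
$$\Psi(\varphi)=(h(u)-h(v^*))\sin^2\varphi+\big[W(\varphi)-W(0)-W'(0)\sin\varphi\cos\varphi\big].$$
By Step 3, the bracket is $o(h(u))\,\varphi^2$ for $|\varphi|\le\pi/2$. On that range,
$$\Psi(\varphi)\ge(1-o(1))\,h(u)\sin^2\varphi.$$
Since $u$ was arbitrary and $\Psi$ is even, the claim follows.

Finally, let $x$ be feasible for $S(\Gamma)$. If $x\in Y$, then $h(x)\ge\mu>\mathrm{OPT}$. Otherwise, rescale $x$ so that its component $v$ in $V$ is a unit vector. Since $\tilde\lambda(v)$ lies in the subspace $\Gamma$, we have $\tilde\lambda(v)^Tg(x)=0$. Hence
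$$h(x)-\mathrm{OPT}\,|x|^2\ge\Psi(v)\ge0.$$
This proves $S(\Gamma)=\mathrm{OPT}$. Equality forces $v=\pm v^*$ and $x=v+y(v,\lambda(v^*))$, and this point satisfies all $m$ equations. ∎

**Remark 2.** The last multiplier is needed only for exactness. By (14) and (15), $L(v,\lambda_0(v))\ge-C\gamma^2\tau$ for all unit $v\in V$. For $m\le\sqrt n$, the explicit multipliers (7) therefore give
$$S(\Gamma_0)\ge\big(1-O(\sqrt{m/n}\,\log n)\big)\mathrm{OPT}.$$
Computing them requires the first $R$ eigenvectors of $H$ and no master problem.

## 6 Conclusion

We determined how many aggregations generalized surrogate duality needs on Gaussian quadratic programs. For equations, the count is the square of the number of low eigenvalues of the objective, capped at $m$, and the corresponding eigenvectors supply the multipliers. For $n^{1/3+\varepsilon}\le m=o(\sqrt n)$, this gives an exact nonconvex relaxation with $o(m)$ constraints, while convex aggregations close almost none of the gap. For inequalities, aggregating is asymptotically no better than keeping $K$ of the original constraints.

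The results are asymptotic and concern continuous variables and Gaussian constraints. Two questions remain. First, we have not found the constant in $K^*\asymp m^3/n$, or the limiting shape of $D_K/\mathrm{OPT}$ when $K$ has that order. Second, the multipliers (7) are defined for any system of quadratic equations, with a Lagrangian Hessian in place of $H$. It would be useful to know which sparse or mixed-integer problems they compress, and whether they are a good starting point for the algorithm of [19].
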